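\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Source-Channel Matching for Random Walks and the\\ Nonanticipative RDF of L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the nonanticipative Rate Distortion Function (RDF) of every random walk on a locally compact second countable abelian group, for every difference distortion measure whose proper sublevel sets are compact. At each level below the supremum of the distortion measure, it equals the infimum of $I(W;W+N)$, where $W$ is one increment and $N$ is independent noise that meets the distortion constraint. Nothing is assumed about the law of $W$. For L\'evy processes in $\R^k$, the quantity to be minimized becomes a Fisher information plus an integral of divergences against the L\'evy measure. For the scalar Wiener process this gives closed forms under absolute error, outage probability and uniform error. Whenever the infimum for a random walk is finite and attained, and the distortion constraint is active, we construct a unit-memory channel and a cost that are matched to the walk. The information capacity of this channel equals the nonanticipative RDF, with or without feedback, and uncoded transmission asymptotically minimizes the average distortion among all zero-delay codes. The known matching of the binary symmetric Markov source is the case of the two-element group.
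\end{abstract}

\section{Introduction}

This paper concerns Joint Source-Channel Coding (JSCC) of a source with memory in real time. At each instant the encoder and the decoder may use everything they have seen so far, and nothing that comes later. We ask how much capacity a given distortion then requires, and over which channels the source can be sent optimally with no coding at all.

For memoryless sources and channels the second question was answered by Gastpar, Rimoldi and Vetterli \cite{grv}. Kourtellaris, Stavrou and Charalambous \cite{ksc} proposed to treat memory by replacing the classical RDF with the nonanticipative RDF of Gorbunov and Pinsker \cite{gp73}. They carried this out for one pair, the Binary Symmetric Markov Source BSMS$(p)$ and the Binary State Symmetric Channel (BSSC). Two obstacles stand in the way of other sources.

i) The nonanticipative RDF is a limit of optimization problems of growing dimension. Closed forms are available for Gauss--Markov sources with squared error \cite{gp74} and for the BSMS$(p)$ \cite{ksc,skc}. For non-Gaussian linear sources there is a lower bound in terms of entropy power \cite{kh}, which is vacuous for a walk with discrete increments. Finite Markov sources are treated numerically, by dynamic programming on beliefs \cite{hcs}. Recent general coding theorems leave the function in multi-letter form \cite{ack}.

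ii) For uncoded matching, the source must itself be a capacity-achieving input of a channel with memory. Inverse methods \cite{gc,varshney} start from a given scheme and construct a criterion or a channel for which it is optimal. They do not find the optimal scheme for a prescribed distortion measure.

Here we treat sources with stationary independent increments. The distortion is $\rho(x-y)$, the proper sublevel sets of $\rho$ are compact, and $D<\sup\rho$.

1) For a random walk with increment $W$ on a locally compact second countable abelian group, we prove (Theorem~\ref{main})
\[
R^{na}(D)=\inf\{I(W;W+N):\ N\text{ independent of }W,\ \E\rho(N)\le D\}.
\]
No density, moment or entropy condition is placed on $W$. Each admissible $N$ is realized by a reproduction whose increments have the same joint law as those of the source.

2) For a L\'evy process in $\R^k$ with Gaussian covariance $\Sigma$ and L\'evy measure $\Pi$, we prove (Theorem~\ref{levy})
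\[
R^{na}(D)=\inf_{\nu:\,\int\rho\,d\nu\le D}\Big\{\tfrac12J_\Sigma(\nu)+\int\KL(\nu*\delta_z\|\nu)\,\Pi(dz)\Big\},
\]
where $J_\Sigma$ is Fisher information and $\KL$ is divergence. Section~\ref{examples} evaluates this in several cases.

3) If the infimum in 1) is finite and attained and the constraint is active, we match the walk, uncoded and without feedback, to a unit-memory channel with a cost (Theorem~\ref{match}). The scheme is asymptotically optimal for average distortion. If its error process is ergodic, it is also optimal for vanishing excess distortion probability.

Several ingredients have earlier sources. The right side in 1) is the additive RDF of Zamir and Berger \cite{zb} for one increment. For a memoryless source that function is in general only an upper bound on the RDF. Our reproduction uses the coupling of intertwined Markov chains due to Diaconis and Fill \cite{df}. Its independence property is an analogue of Burke's theorem \cite{burke}, whose relevance to capacity and matching is known from \cite{av,gc}. The cost is the divergence cost of \cite{grv}. That feedback need not increase the capacity of a channel whose state is the previous output was shown for binary examples in \cite{paw}. Lemma~\ref{props}(b),(c) adapts familiar facts on the entropy of random walks \cite{kv}.

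\section{Symbol-by-Symbol Codes for Random Walks}

Let $G$ be a locally compact second countable abelian group, such as a finite abelian group, $\mathbb Z^k$, $\R^k$ or a torus. It is both the source alphabet and the reproduction alphabet. Logarithms are natural, $*$ denotes convolution, and $\inf\emptyset=\infty$. A superscript $n$ denotes a sequence up to time $n$.

\begin{definition}\label{source}
(Source) The source is $X_i=X_0+W_1+\dots+W_i$, where the increments $W_i$ are IID with an arbitrary law $\mu$ on $G$. The initial value $X_0$ is independent of the increments and is discrete with finite entropy.
\end{definition}

\begin{definition}
(Distortion) The distortion between $x$ and $y$ is $\rho(x-y)$, where $\rho:G\to[0,\infty]$. We put $\rho_\infty=\sup\rho$ and assume throughout that
\begin{equation}\label{A}
\{z:\rho(z)\le\ell\}\ \text{is compact for every }\ell<\rho_\infty .
\end{equation}
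For a reproduction $Y^n=(Y_0,\dots,Y_n)$ we write
\[
N_i=X_i-Y_i,\qquad \bar\rho_n=\frac1{n+1}\sum_{i=0}^n\rho(N_i).
\]
\end{definition}

Condition \eqref{A} holds for every lower semicontinuous (lsc) $\rho$ on a compact group and for Hamming distortion on a countable group. On $\R^k$ it holds for $|z|^q$ with $q>0$, for the outage criterion $\mathbf 1\{|z|>\varepsilon\}$, and for a hard bound on $|z|$.

\begin{definition}
(Channel and Code) A channel has an initial state $B_0$, kernels $P_{B_i|B^{i-1},A^i}$ for $i\ge1$, and a cost $\gamma(a_i,b_{i-1})\ge0$. A symbol-by-symbol code consists of encoder kernels $P_{A_i|A^{i-1},B^{i-1},X^i}$ and decoder kernels $P_{Y_i|Y^{i-1},B^i}$. It has cost at most $P$ if $\sum_{i=1}^n\E\gamma(A_i,B_{i-1})\le nP$.
\end{definition}

Thus a code may be randomized and may use feedback and unlimited memory.

\begin{definition}
(Minimum Distortions) Among codes of cost at most $P$, let $D^{av}(n,P)$ be the infimum of $\E\bar\rho_n$. Following \cite{ksc}, let $D^o(n,\epsilon,P)$ be the infimum of those $d\ge0$ for which such a code has $\mathbb P\{\bar\rho_n>d\}\le\epsilon$.
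\end{definition}

We use the chain rule, data processing, and the joint convexity and weak lower semicontinuity of divergence. We also use
\begin{align}
\KL(P\|Q)&=\sup_\varphi\Big\{\int\varphi\,dP-\log\int e^\varphi dQ\Big\},\label{dv}\\
\E\,\KL(P_{S|W}\|Q)&=I(W;S)+\KL(P_S\|Q).\label{golden}
\end{align}
In the Donsker--Varadhan formula \eqref{dv}, $\varphi$ ranges over bounded measurable functions \cite{de}. On a locally compact second countable space, continuous functions of compact support suffice, by Lusin's theorem.

\section{Nonanticipative RDF}

\subsection{Random Walks}

\begin{definition}
(Nonanticipative RDF) A reproduction $Y^n$ is nonanticipative if $Y^i\leftrightarrow X^i\leftrightarrow X_{i+1}^n$ is a Markov chain for each $i<n$. Equivalently, $(X^i,Y^i)$ is independent of $(W_{i+1},\dots,W_n)$. Set
\[
R^{na}_{0,n}(D)=\inf\Big\{\frac{I(X^n;Y^n)}{n+1}:\ Y^n\text{ nonanticipative},\ \E\bar\rho_n\le D\Big\},
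\]
and $R^{na}(D)=\lim_nR^{na}_{0,n}(D)$ when the limit exists.
\end{definition}

For independent $W\sim\mu$ and $N\sim\nu$ define
\begin{equation}\label{r}
\cI(\mu,\nu)=I(W;W+N),\qquad r(D)=\inf\Big\{\cI(\mu,\nu):\int\rho\,d\nu\le D\Big\}.
\end{equation}

\begin{theorem}\label{main}
For every source as in Definition~\ref{source}, every $\rho$ satisfying \eqref{A}, and every $0\le D<\rho_\infty$, the limit $R^{na}(D)$ exists in $[0,\infty]$ and
\[
R^{na}(D)=r(D).
\]
If $r(D)<\infty$, and $G$ is compact or $\rho_\infty=\infty$, the infimum in \eqref{r} is attained.
\end{theorem}

For $D\ge\rho_\infty$ the rate is trivially zero. The proof takes four lemmas. The first gives the upper bound. Its idea is that the prediction error, which is the old error plus an increment, can be split afresh into an increment and a new error.

Given $\nu$, fix a regular conditional distribution
\begin{equation}\label{K}
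K(\cdot|s)=\text{law of $W$ given }W+N=s .
\end{equation}

\begin{lemma}\label{burke}
(Realization) Let $N_0\sim\nu$ be independent of the source and put $Y_0=X_0-N_0$. For $i\ge1$, using fresh randomness, set
\[
S_i=X_i-Y_{i-1},\qquad V_i\sim K(\cdot|S_i),\qquad Y_i=Y_{i-1}+V_i .
\]
Then $Y^n$ is nonanticipative, $(V_1,\dots,V_i,N_i)\sim\mu^{\otimes i}\otimes\nu$ for every $i$, and
\[
I(X^n;Y^n)\le H(X_0)+n\,\cI(\mu,\nu).
\]
\end{lemma}

\begin{proof}
Nonanticipation holds by construction. Suppose the claim on the joint law holds at time $i-1$. Then $S_i=N_{i-1}+W_i$ has law $\mu*\nu$ and is independent of $V^{i-1}$. Hence $(V_i,S_i)$ is independent of $V^{i-1}$ and is distributed as $(W,W+N)$. Since $N_i=S_i-V_i$, the claim holds at time $i$.

The triple $(N_0,W^n,V^n)$ is independent of $X_0$, and $N_0$ is independent of $W^n$. Therefore
\[
I(X^n;Y^n)\le H(X_0)+I(W^n;V^n|N_0)\le H(X_0)+I(N_0,W^n;V^n).
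\]
Given $V^{i-1}$, the law of $V_i$ is $\mu$. Given also $(N_0,W^n)$, it is $K(\cdot|S_i)$. By the chain rule, the last term equals $\sum_{i=1}^n\E\,\KL(K(\cdot|S_i)\|\mu)=n\,\cI(\mu,\nu)$.
\end{proof}

The entropies of the source and the error may be infinite or undefined, so the converse works with test functions. Let $\cF$ be the set of bounded uniformly continuous $f:G\times G\to\R$ such that $f(w,s)=0$ for $s$ outside some compact set, and
\begin{equation}\label{norm}
\int e^{f(w,s)}\mu(dw)\le1\qquad\text{for all }s .
\end{equation}
The set $\cF$ is convex and contains $0$. For $f\in\cF$ put
\[
g_f(z)=\int f(w,z+w)\,\mu(dw).
\]
By dominated convergence, $g_f$ is continuous and vanishes at infinity.

\begin{lemma}\label{props}
The functional $\cI$ is jointly weakly lsc and is unchanged by translating either argument. Moreover:

(a) $\cI(\mu,\nu)=\sup_{f\in\cF}\int g_f\,d\nu$. In particular, $\cI$ is convex in $\nu$.

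(b) $\cI(\mu,\nu*\kappa)\le\cI(\mu,\nu)$ for every law $\kappa$, and
\begin{equation}\label{cocycle}
\cI(\mu'*\mu'',\nu)=\cI(\mu',\nu)+\cI(\mu'',\nu*\mu').
\end{equation}
Consequently
\begin{equation}\label{subadd}
\cI(\mu',\nu)\le\cI(\mu'*\mu'',\nu)\le\cI(\mu',\nu)+\cI(\mu'',\nu).
\end{equation}

(c) If $\cI(\mu,\nu)<\infty$, then $\cI(\mu,\nu*\mu^{*j})\to0$ as $j\to\infty$.
\end{lemma}

\begin{proof}
The law of $(W,W+N)$ depends weakly continuously on $(\mu,\nu)$, which gives lower semicontinuity. Translation invariance is clear.

(a) By \eqref{dv} and \eqref{norm}, $\cI(\mu,\nu)\ge\E f(W,W+N)=\int g_f\,d\nu$. Conversely, let $\varphi$ be continuous with compact support in $G\times G$. Then
\[
f(w,s)=\varphi(w,s)-\log\int e^{\varphi(w',s)}\mu(dw')
\]
belongs to $\cF$. By Jensen's inequality, $\E f(W,W+N)$ is at least the value that $\varphi$ gives in \eqref{dv} for $I(W;W+N)$.

(b) The first claim is data processing. For $S=W'+W''+N$ with independent summands,
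\[
I(W'+W'';S)=I(W',W'';S)=I(W';S|W'')+I(W'';S),
\]
which is \eqref{cocycle}.

(c) Let $T_j=N+W_1+\dots+W_j$. We must show $I(W_1;T_j)\to0$. Given $\eta>0$, choose a map $\chi$ with finitely many values, say $v$, such that $I(\chi(W_1);T_1)\ge I(W_1;T_1)-\eta$. By data processing,
\[
I(W_1;T_j|\chi(W_1))\le I(W_1;T_1|\chi(W_1))\le\eta .
\]
Given $T_j$, the vector $U=(\chi(W_1),\dots,\chi(W_j))$ is exchangeable. Hence $I(U;T_j)$ equals the information between the type of $U$ and $T_j$, which is at most $v\log(j+1)$. The coordinates of $U$ are independent, so $jI(\chi(W_1);T_j)\le I(U;T_j)$. Thus $\limsup_jI(W_1;T_j)\le\eta$.
\end{proof}

When $\rho$ is bounded, part of the error law may escape to infinity. Let $\hat G=G\cup\{\infty\}$ be the one-point compactification, with $\infty$ isolated if $G$ is compact. Put $\rho(\infty)=\rho_\infty$ and $g_f(\infty)=0$. By \eqref{A}, $\rho$ is lsc on $\hat G$. Hence the set $\cP_D$ of laws $\hat\nu$ on $\hat G$ with $\int\rho\,d\hat\nu\le D$ is weakly compact. For $D<\rho_\infty$, each of its elements has the form
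\[
\hat\nu=\theta\nu+(1-\theta)\delta_\infty,\qquad 0<\theta\le1,
\]
with $\nu$ a law on $G$. The function $\hat\nu\mapsto\theta\,\cI(\mu,\nu)=\sup_f\int g_f\,d\hat\nu$ is lsc on $\cP_D$.

\begin{lemma}\label{dual}
(Duality) Let $0\le D<\rho_\infty$. Then
\begin{equation}\label{relax}
r(D)=\inf_{\hat\nu\in\cP_D}\theta\,\cI(\mu,\nu).
\end{equation}
If $0<R<r(D)$, there exist $f\in\cF$ and $\lambda>0$ such that $a=R+\lambda D$ satisfies
\begin{equation}\label{cert}
g_f+\lambda\rho\ge a\ \text{ on }G,\qquad a<\lambda\rho_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Taking $\theta=1$ gives ``$\ge$'' in \eqref{relax}. Conversely, let $\hat\nu\in\cP_D$ have $\cI(\mu,\nu)<\infty$. The laws
\begin{equation}\label{fill}
\nu_j=\theta\nu+(1-\theta)\,\nu*\mu^{*j}
\end{equation}
satisfy $\int\rho\,d\nu_j\le D$. By Lemma~\ref{props}(a),(c), $\limsup_j\cI(\mu,\nu_j)\le\theta\,\cI(\mu,\nu)$. This proves \eqref{relax}.

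Let $\mathcal C$ be the convex set of continuous $\varphi:\hat G\to\R$ such that $\varphi\le g_f+\lambda(\rho-D)$ for some $f\in\cF$ and $\lambda>0$. On $\hat G$, the function $\rho$ is an increasing limit of continuous functions. Hence $\sup_{\varphi\in\mathcal C}\int\varphi\,d\hat\nu$ equals $\theta\,\cI(\mu,\nu)$ for $\hat\nu\in\cP_D$, and equals $\infty$ for every other law on $\hat G$.

The laws on $\hat G$ form a compact convex set, and the pairing is bilinear and separately continuous. The minimax theorem \cite{sion} therefore gives
\[
\sup_{\varphi\in\mathcal C}\min_{\hat G}\varphi=r(D)>R .
\]
So some $f$ and $\lambda$ satisfy $g_f+\lambda\rho>a$ on $\hat G$. At the point $\infty$ this reads $\lambda\rho_\infty>a$.
\end{proof}

The next lemma is the main step. Knowing the error at one time and the increments, one can run the walk backwards and recover all earlier prediction errors. We do this from the last time at which the error is small, when it can be described approximately with a bounded number of bits.

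\begin{lemma}\label{conv}
(Converse) Let $f,\lambda,a$ be as in Lemma~\ref{dual}. There is a sequence $\delta_n\to0$ such that every nonanticipative reproduction satisfies
\begin{equation}\label{conveq}
\frac{I(W^n;Y^n)}{n+1}\ge\E\big[(a-\lambda\bar\rho_n)^+\big]-\delta_n .
\end{equation}
Here $X_0$, independent of the increments, may have any law, and $\delta_n$ does not depend on that law.
\end{lemma}

\begin{proof}
By \eqref{A} and \eqref{cert}, the set $\Gamma=\{z\in G:\lambda\rho(z)\le a\}$ is compact. Fix $\eta>0$. By uniform continuity there is a finite nonempty $Z\subset G$ such that each $x\in\Gamma$ has a $z\in Z$ with
\begin{equation}\label{net}
|f(w,s+z-x)-f(w,s)|\le\eta\qquad\text{for all }w,s .
\end{equation}
For $0\le j\le n$ and $z\in Z$ define
\[
L_{j,z}(w^n,y^n)=\exp\sum_{i=1}^jf\Big(w_i,\ y_j+z-\sum_{l=i+1}^jw_l-y_{i-1}\Big),
\]
and let $L$ be the average of these $(n+1)|Z|$ functions.

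Fix $y^n$. The $i$th term of the sum involves only $w_i,\dots,w_j$, and $w_i$ enters it only through the first argument of $f$. Integrating over $w_1,w_2,\dots$ in this order and applying \eqref{norm} each time gives $\int L_{j,z}\,d\mu^{\otimes n}\le1$. The same holds for $L$. Since $\log L$ is bounded, \eqref{dv} yields
\begin{equation}\label{IL}
I(W^n;Y^n)\ge\E\log L(W^n,Y^n).
\end{equation}

By nonanticipation, $W_i$ is independent of $(X^{i-1},Y^{i-1})$. Hence
\[
M_j=\sum_{i=1}^j\big[f(W_i,N_{i-1}+W_i)-g_f(N_{i-1})\big]
\]
is a martingale with increments bounded by $2\|f\|_\infty$. By Doob's inequality, $M^*=\max_{j\le n}|M_j|$ satisfies $\E M^*\le4\|f\|_\infty\sqrt n$.

We now bound $L$ on each sample path. Suppose some $N_i$ lies in $\Gamma$. Let $\tau$ be the last such index, and choose $z$ by \eqref{net} for $x=N_\tau$. For $1\le i\le\tau$,
\[
Y_\tau+z-\sum_{l=i+1}^\tau W_l-Y_{i-1}=N_{i-1}+W_i+(z-N_\tau).
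\]
Consequently
\begin{align*}
\log L_{\tau,z}&\ge\sum_{i=0}^{\tau-1}g_f(N_i)-M^*-n\eta\\
&\ge\sum_{i=0}^{n}\big(a-\lambda\rho(N_i)\big)-a-M^*-n\eta .
\end{align*}
The second inequality uses \eqref{cert} for $i<\tau$. The added term with $i=\tau$ is at most $a$, and those with $i>\tau$ are negative.

If no $N_i$ lies in $\Gamma$, then $a-\lambda\bar\rho_n<0$. Since also $L_{0,z}=1$, on every path we have
\[
\log L\ge(n+1)(a-\lambda\bar\rho_n)^+-a-M^*-n\eta-\log\big((n+1)|Z|\big).
\]
Insert this in \eqref{IL} and divide by $n+1$. The error term is at most $\eta+O(n^{-1/2})$, uniformly over reproductions and initial laws. Let $\delta_n$ be its infimum over $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{burke} gives $\limsup_nR^{na}_{0,n}(D)\le r(D)$. Now let $0<R<r(D)$. If $\E\bar\rho_n\le D$, the right side of \eqref{conveq} is at least $a-\lambda D-\delta_n=R-\delta_n$. As $I(X^n;Y^n)\ge I(W^n;Y^n)$, we obtain $\liminf_nR^{na}_{0,n}(D)\ge r(D)$. If $G$ is compact or $\rho_\infty=\infty$, the constraint set in \eqref{r} is weakly compact, and attainment follows from lower semicontinuity.
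\end{proof}

\subsection{L\'evy Processes}

Let $(X_t)_{t\ge0}$ be a L\'evy process in $G=\R^k$ with $X_0=0$, Gaussian covariance $\Sigma$ and L\'evy measure $\Pi$ \cite{sato}. Let $\mu_t$ be the law of $X_t$.

\begin{definition}
(Continuous Time) A jointly measurable process $Y$ is nonanticipative if, for each $t$, the family $(X_u,Y_u)_{u\le t}$ is independent of $(X_v-X_t)_{v\ge t}$. Let $R^{na}_T(D)$ be the infimum of $T^{-1}I(X^T;Y^T)$ over such processes with
\[
\int_0^T\E\rho(X_t-Y_t)\,dt\le TD .
\]
Here $I(X^T;Y^T)$ is the supremum of the mutual information over finite sets of times in $[0,T]$. Put $R^{na}(D)=\lim_{T\to\infty}R^{na}_T(D)$.
\end{definition}

Let $e_1,\dots,e_k$ be the columns of $\Sigma^{1/2}$. The Fisher information of a law $\nu$ is
\[
J_\Sigma(\nu)=\sum_{i=1}^k\ \sup_{\varphi\in C_c^1}\int\big(2\,\partial_{e_i}\varphi-\varphi^2\big)\,d\nu .
\]
For a smooth positive density $p$ it equals $\int(\nabla p)^{\mathsf T}\Sigma\,\nabla p/p$. Define
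\[
\cJ(\nu)=\tfrac12J_\Sigma(\nu)+\int\KL(\nu*\delta_z\|\nu)\,\Pi(dz).
\]

\begin{theorem}\label{levy}
For every L\'evy process in $\R^k$, every $\rho$ satisfying \eqref{A}, and every $0\le D<\rho_\infty$, the limit $R^{na}(D)$ exists in $[0,\infty]$ and
\[
R^{na}(D)=\inf\Big\{\cJ(\nu):\int\rho\,d\nu\le D\Big\}.
\]
For each $\nu$ there is a right-continuous nonanticipative $Y$ such that $X_t-Y_t\sim\nu$ for all $t$, the process $Y-Y_0$ has the law of $X$, and $I(X^T;Y^T)\le T\cJ(\nu)$ for all $T>0$.
\end{theorem}

\begin{lemma}\label{gen}
For every law $\nu$, the ratio $\cI(\mu_h,\nu)/h$ increases to $\cJ(\nu)$ as $h=2^{-m}\downarrow0$.
\end{lemma}

\begin{proof}
Monotonicity follows from \eqref{subadd}. Call the limit $\cJ'(\nu)$.

\emph{Smoothing.} Both $\cJ$ and $\cJ'$ are convex, weakly lsc and translation invariant. Any such functional $\Phi$ satisfies $\Phi(\nu*\kappa)\le\Phi(\nu)$, first for finitely supported $\kappa$ and then, by approximation, for all $\kappa$. Hence $\Phi(\nu*\kappa_\varepsilon)\to\Phi(\nu)$ whenever $\kappa_\varepsilon\to\delta_0$ weakly.

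Fix an integer $b\ge k$, and let $\kappa_\varepsilon$ have density proportional to $(1+|x/\varepsilon|^2)^{-b}$. It suffices to prove $\cJ'=\cJ$ for the density $p$ of $\nu*\kappa_\varepsilon$. This density is smooth and positive, and it inherits from $\kappa_\varepsilon$ the bounds
\begin{equation}\label{peetre}
|\nabla p|+|\nabla^2p|\le Cp,\qquad p(x+z)\le C(1+|z|^2)^b\,p(x).
\end{equation}
So $\log p$ has bounded first and second derivatives. The same is then true of the $C^2$ function
\[
\Delta(z)=\KL(p*\delta_z\|p)=\int p(x)\big[\log p(x)-\log p(x+z)\big]dx .
\]
Differentiating under the integral gives
\begin{equation}\label{Delta}
\Delta(0)=0,\qquad\nabla\Delta(0)=0,\qquad\nabla^2\Delta(0)=\int\frac{\nabla p\,(\nabla p)^{\mathsf T}}{p}.
\end{equation}

\emph{Bounded jumps.} Suppose $\Pi$ has bounded support. The generator of $X$ maps $\Delta$ to a bounded continuous function, whose value at $0$ is $\cJ(p)$ by \eqref{Delta}. Dynkin's formula gives
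\[
\E\Delta(X_h)=h\cJ(p)+o(h).
\]
The moments of $X_h$ of positive integer order are polynomials in $h$ that vanish at $0$. Thus $\E X_h=O(h)$, and $\E|X_h|^{2j}=O(h)$ for every integer $j\ge1$. Let $p_h(x)=\E p(x-X_h)$. Taylor's formula and \eqref{peetre} give $|p_h-p|\le C'hp$ for $h\le1$, so
\[
\KL(p_h\|p)\le\int\frac{(p_h-p)^2}{p}=O(h^2).
\]
By \eqref{golden}, $\cI(\mu_h,p)=\E\Delta(X_h)-\KL(p_h\|p)=h\cJ(p)+o(h)$.

\emph{General jumps.} Write $\mu_h=\mu_h'*\mu_h''$, where $\mu_h''$ is the compound Poisson law of the jumps of size greater than $\ell>0$. Their L\'evy measure $\Pi''$ has finite mass $\Lambda$. For large $j$ let
\[
\beta_j=(1-h\Lambda/j)\,\delta_0+(h/j)\,\Pi''.
\]
Then $\beta_j^{*j}\to\mu_h''$ weakly, and \eqref{golden} gives $\cI(\beta_j,p)\le(h/j)\int\Delta\,d\Pi''$. By \eqref{subadd} and lower semicontinuity, $\cI(\mu_h'',p)\le h\int\Delta\,d\Pi''$. Applying both sides of \eqref{subadd}, and the previous step to $\mu_h'$, we get
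\[
\tfrac12J_\Sigma(p)+\int_{|z|\le\ell}\Delta\,d\Pi\ \le\ \cJ'(p)\ \le\ \cJ(p).
\]
Letting $\ell\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{levy}]
\emph{Achievability.} Fix $\nu$. For $h=2^{-m}$, apply Lemma~\ref{burke} to the walk $(X_{ih})_{i\ge0}$. Let $N^h_t$ be its error at the last grid point not exceeding $t$. Every coordinate of the family $(X_t,N_t^h)$, indexed by dyadic $t$, has a law that does not depend on $h$. A subsequence therefore converges in law to a family $(X_t,N_t)$. Put $Y_t=X_t-N_t$.

Each finite set of dyadic times eventually lies on the grid, and independence is preserved under weak limits. So, on dyadic times, $N_t\sim\nu$, the process $Y-Y_0$ has the law of $X$, and $Y$ is nonanticipative. Let $T$ be dyadic and let $F\subset[0,T]$ be a finite dyadic set. Lower semicontinuity and Lemmas~\ref{burke} and~\ref{gen} give
\[
I\big((X_t)_{t\in F};(Y_t)_{t\in F}\big)\le T\cJ(\nu).
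\]
Both $X$ and $Y-Y_0$ are distributed as a L\'evy process restricted to dyadic times. They extend by right limits to right-continuous processes. All the stated properties pass to arbitrary $t$ and $T$ by approximation from the right.

\emph{Converse.} Let $r_h$ be the function \eqref{r} for $\mu_h$. Let $Y$ be admissible on $[0,T]$, and put $n+1=\lfloor T/h\rfloor$. By averaging, some offset $u\in[0,h)$ satisfies
\[
\sum_{i=0}^n\E\rho(X_{u+ih}-Y_{u+ih})\le(n+2)D .
\]
The sampled source is a random walk started at $X_u$, and the sampled reproduction is nonanticipative. For $0<R<r_h(D)$, Lemma~\ref{conv} gives
\[
I(X^T;Y^T)\ge(n+1)(R-\delta_n)-\lambda D .
\]
Hence $\liminf_TR^{na}_T(D)\ge r_h(D)/h$.

On a compact set, the infima of an increasing sequence of lsc functions converge to the infimum of the limit. By \eqref{relax} and Lemma~\ref{gen},
\[
r_h(D)/h\ \uparrow\ \inf_{\hat\nu\in\cP_D}\theta\,\cJ(\nu).
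\]
It remains to remove the mass at $\infty$. If $\cJ(\nu)<\infty$, then $\cI(\mu_1,\nu)<\infty$. For integers $j\ge1$, Lemma~\ref{props}(b) gives
\[
\cI(\mu_1,\nu*\mu_{j-1})=\sum_{i=0}^{1/h-1}\cI(\mu_h,\nu*\mu_{j-1+ih})\ge\frac1h\,\cI(\mu_h,\nu*\mu_j).
\]
Letting $h\downarrow0$ and using Lemma~\ref{props}(c), we find $\cJ(\nu*\mu_j)\to0$. The laws \eqref{fill}, with $\mu=\mu_1$, meet the distortion constraint, and by convexity $\limsup_j\cJ(\nu_j)\le\theta\cJ(\nu)$. This proves the converse.
\end{proof}

\section{Coding Theorem}

We return to discrete time and take $X_0=0$. Call the constraint \emph{active} at $D$ if $r(d)>r(D)$ for all $0\le d<D$. Since $r$ is convex and nonincreasing, this holds whenever $\inf_dr(d)<r(D)<\infty$.

\begin{definition}\label{chan}
(Matched Channel) Given $\nu$, let $K$ be the kernel \eqref{K}. The channel has input and output alphabet $G$ and acts by
\[
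B_i=B_{i-1}+V_i,\qquad V_i\sim K(\cdot\,|A_i-B_{i-1}).
\]
Its initial state is independent of the source, with $-B_0\sim\nu$. Its cost is
\[
\gamma(a_i,b_{i-1})=\KL\big(K(\cdot\,|a_i-b_{i-1})\,\|\,\mu\big).
\]
\end{definition}

The information capacity $C^{fb}(P)$ is the limit of $n^{-1}\sup\sum_{i=1}^nI(A^i;B_i|B^{i-1})$, where the supremum is over inputs with feedback and cost at most $P$. Let $C(P)$ be the same limit for inputs without feedback.

\begin{theorem}\label{match}
(Matching) Let $\rho$ satisfy \eqref{A} and let $0\le D<\rho_\infty$. Suppose that $r(D)$ is finite and attained by $\nu$, and that the constraint is active at $D$. For the channel of Definition~\ref{chan} with $P=r(D)$, the following hold.

{\bf (1)} $C(P)=C^{fb}(P)=R^{na}(D)$.

{\bf (2)} Uncoded transmission, $A_i=X_i$ and $Y_i=B_i$, has expected cost $P$ and expected distortion at most $D$ at every channel use. Moreover,
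\[
\lim_{n\to\infty}D^{av}(n,P)=D .
\]

{\bf (3)} If the stationary Markov chain $(N_i)$ of the uncoded scheme is ergodic, that scheme has $\mathbb P\{\bar\rho_n>d\}\to0$ for every $d>D$, and
\[
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}D^o(n,\epsilon,P)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}D^o(n,\epsilon,P)=D .
\]
The chain is ergodic whenever $\mu$ has a positive density with respect to Haar measure.
\end{theorem}

\begin{proof}
The uncoded scheme is the reproduction of Lemma~\ref{burke}. Its error has law $\nu$, and its expected cost is $\E\,\KL(K(\cdot|S_i)\|\mu)=\cI(\mu,\nu)=P$.

For an arbitrary encoder, apply \eqref{golden} conditionally on $B^{i-1}$, with $Q$ the translate of $\mu$ by $B_{i-1}$. This gives
\begin{equation}\label{costbound}
I(X^n,A^i;B_i|B^{i-1})\le\E\gamma(A_i,B_{i-1}).
\end{equation}

(1) Summing \eqref{costbound} bounds both suprema by $nP$. The input $A_i=X_i$ uses no feedback, and for it
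\[
\sum_{i=1}^nI(A^i;B_i|B^{i-1})=I(X^n;B^n)\ge(n+1)R^{na}_{0,n}(D).
\]
By Theorem~\ref{main}, both limits exist and equal $P$.

(2) Every code produces a nonanticipative reproduction. If its cost is at most $P$, then \eqref{costbound} gives
\begin{equation}\label{dpi}
I(X^n;Y^n)\le I(X^n;B^n)\le nP .
\end{equation}
Suppose $D^{av}(n,P)<d<D$ for infinitely many $n$. Then Theorem~\ref{main} gives $r(d)\le P=r(D)$, although the constraint is active. This contradiction proves (2).

(3) By the ergodic theorem, the uncoded scheme has $\bar\rho_n\to\int\rho\,d\nu\le D$ almost surely. This gives the upper bounds.

Now fix $0\le d<D$, and choose $R$ with $P<R<r(d)$. Apply Lemmas~\ref{dual} and~\ref{conv} at level $d$. If a code of cost at most $P$ has $\mathbb P\{\bar\rho_n>d\}\le\epsilon$, then \eqref{conveq} and \eqref{dpi} give
\[
P\ge(1-\epsilon)R-\delta_n .
\]
This is impossible when $\epsilon<1-P/R$ and $n$ is large, which gives the lower bounds.

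Finally, let $\mu$ have a positive density $\phi$. The law of $N$ given $W+N=s$ is proportional to $\phi(s-z)\nu(dz)$, and so is equivalent to $\nu$. The transition law of $(N_i)$ is then equivalent to $\nu$ from almost every state, which implies ergodicity.
\end{proof}

The converse parts use the channel only through \eqref{dpi}. They therefore apply to every channel that conveys at most $r(D)$ nats per source symbol.

\section{Symbol-by-Symbol JSCC of Finite-Alphabet and Real-Valued Sources}\label{examples}

\subsection{Results on Finite Alphabets}

For finite $G$ we have $\cI(\mu,\nu)=H(\mu*\nu)-H(\nu)$, so $R^{na}(D)$ is the value of a convex program in $|G|$ variables. Setting the gradient of the Lagrangian to zero, we see that a positive $\nu$ is optimal at its own distortion level if, for some $\lambda\ge0$,
\[
\log\nu(z)=-\lambda\rho(z)+\sum_w\mu(w)\log(\mu*\nu)(z+w)+\text{const}.
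\]
The sum accounts for the effect of the present error on the rate needed later. It is constant when $\mu$ is uniform, that is, when the source is memoryless.

The BSMS$(p)$ is the walk on $\mathbb Z_2$ with Bernoulli$(p)$ increments. Under Hamming distortion with $D\le1/2$, the law $\nu=$ Bernoulli$(D)$ is optimal, because $\cI$ is convex and vanishes at the uniform law. Writing $S=W+N$, put
\[
m=\mathbb P\{S=0\},\qquad\alpha=K(0|0),\qquad\beta=K(1|1).
\]
Then
\[
R^{na}(D)=H(W)-H(W|S)=H(p)-mH(\alpha)-(1-m)H(\beta),
\]
which is the formula of \cite{ksc}. The channel of Definition~\ref{chan} is the BSSC$(\alpha,\beta)$, and $\gamma$ is an affine function of the binary cost used there.

\subsection{Results on Real-Valued Sources}

Let $X$ be a scalar Wiener process with variance $\sigma^2>0$ per unit time. A law has finite Fisher information exactly when it has a density $u^2$ with $u\ge0$ in the Sobolev space $H^1(\R)$. In that case $\cJ=2\sigma^2\int(u')^2$. The Lagrangian of Theorem~\ref{levy} is therefore the quadratic form of the Schr\"odinger operator
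\begin{equation}\label{schr}
-2\sigma^2\frac{d^2}{dz^2}+\lambda\rho(z).
\end{equation}
If $u$ is a normalized ground state for some $\lambda>0$, then $u^2$ is an optimal error density at $D=\int\rho u^2$. For squared error this recovers the known rate $\sigma^2/(2D)$ \cite{gp74}.

\begin{corollary}\label{wiener}
For the scalar Wiener process the following hold.

(a) For $\rho(z)=|z|$ and $D>0$,
\[
R^{na}(D)=\frac{8\zeta^3\sigma^2}{27D^2},
\]
where $-\zeta\approx-1.0188$ is the largest zero of the derivative of the Airy function $\mathrm{Ai}$.

(b) For $\rho(z)=\mathbf 1\{|z|>\varepsilon\}$, the curve on $0<D<1$ is
\[
D=\frac{\cos^2\omega}{1+\omega\tan\omega},\qquad
R^{na}(D)=\frac{2\sigma^2}{\varepsilon^2}\,\frac{\omega^3\tan\omega}{1+\omega\tan\omega},\qquad0<\omega<\frac\pi2 .
\]

(c) Under the hard constraint $|X_t-Y_t|\le\varepsilon$, the rate is $\pi^2\sigma^2/(2\varepsilon^2)$.
\end{corollary}

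\begin{proof}
A positive square-integrable eigenfunction of \eqref{schr} is a ground state.

(a) Take $u\propto\mathrm{Ai}(c|z|-\zeta)$ with $c^3=\lambda/(2\sigma^2)$. Its eigenvalue is $E=2\sigma^2c^2\zeta$. Stationarity under dilations gives $\cJ=E/3$ and $\lambda D=2E/3$. Eliminating $c$ proves the formula.

(b) By scaling take $\varepsilon=1$. Let $u=\cos\omega z$ for $|z|\le1$, and $u=e^{-(|z|-1)\omega\tan\omega}\cos\omega$ otherwise. This is an eigenfunction for $\lambda=2\sigma^2\omega^2/\cos^2\omega$. Direct integration gives
\[
\int u^2=1+\frac1{\omega\tan\omega},\qquad\int_{|z|>1}u^2=\frac{\cos^2\omega}{\omega\tan\omega},\qquad\int(u')^2=\omega^2 .
\]
The formulas follow on normalizing.

(c) Let $\rho$ be $0$ on $[-\varepsilon,\varepsilon]$ and $\infty$ elsewhere. The minimizer is the first Dirichlet eigenfunction, $u\propto\cos(\pi z/2\varepsilon)$.
\end{proof}

Part (c) also bears on coding without a delay constraint. By \cite{lg}, any $Y$ with $I=I(X;Y)<\infty$ can be written as a function of $X$ and an independent $U$, with $H(Y|U)\le I+O(\log(2+I))$. Apply this to the paths on $[0,1]$ and fix a suitable value of $U$. We obtain a deterministic quantizer whose uniform error is at most $\varepsilon$ almost surely, and whose entropy is at most
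\[
(1+o(1))\,\frac{\pi^2\sigma^2}{2\varepsilon^2}\qquad(\varepsilon\to0).
\]
The constant is half of the one in the upper bound obtained from small-ball probabilities \cite{dfms,ds}.

Jumps change the picture. For a Poisson process of rate $\Lambda$ and a law $\nu$ on $\mathbb Z$,
\[
\cJ(\nu)=\Lambda\sum_j\nu_j\log(\nu_j/\nu_{j+1}).
\]
If $\Pi\ne0$, no hard error bound can be met at finite rate, because a nonzero translate of a compactly supported law is never absolutely continuous with respect to that law.

At low rates, the Wiener process governs every walk of finite variance. Write $J$ for $J_\Sigma$ with $k=1$ and $\Sigma=1$, and for $q>0$ put
\[
c_q=\min\Big\{\tfrac12J(\nu):\int|z|^q\,d\nu\le1\Big\}.
\]
Thus $c_2=1/2$ and $c_1=8\zeta^3/27$.

\begin{corollary}
For a random walk on $\R$ whose increments have variance $\sigma^2\in(0,\infty)$, and for $\rho(z)=|z|^q$,
\[
\lim_{D\to\infty}D^{2/q}R^{na}(D)=c_q\,\sigma^2 .
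\]
\end{corollary}

\begin{proof}
By translation invariance assume $\E W=0$. Let $D=L^q$, and let $\mu^{(L)}$ be the law of $W/L$. By scaling, $r(D)$ is the minimum of $\cI(\mu^{(L)},\nu)$ subject to $\int|z|^qd\nu\le1$. Let $\nu_L$ be a minimizer.

Choose a sequence along which $L^2r(D)$ tends to its lower limit and $\nu_L$ converges weakly to some $\nu$. This $\nu$ is admissible. For $j=\lfloor hL^2\rfloor$, \eqref{subadd} gives $j\,r(D)\ge\cI((\mu^{(L)})^{*j},\nu_L)$. By the central limit theorem and lower semicontinuity,
\[
\liminf_LL^2r(D)\ge h^{-1}\cI\big(\mathcal N(0,\sigma^2h),\nu\big).
\]
By Lemma~\ref{gen}, the right side tends to $\sigma^2J(\nu)/2\ge c_q\sigma^2$ as $h=2^{-m}\downarrow0$.

For the upper bound, smooth a minimizer for $c_q$ as in Lemma~\ref{gen}, with $b\ge q+1$, and rescale it slightly. For any $\eta>0$ this gives an admissible density $p$ with $J(p)/2\le c_q+\eta$ that satisfies \eqref{peetre}. By \eqref{Delta}, $\Delta(z)\le Cz^2$ for all $z$, and $\Delta(z)\sim J(p)z^2/2$ as $z\to0$. Now \eqref{golden} and dominated convergence give
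\[
L^2r(D)\le L^2\,\E\Delta(W/L)\to\sigma^2J(p)/2 .\qedhere
\]
\end{proof}

\subsection{Matching of the Wiener Process}

For the Wiener process the matched cost is ordinary power. Let $u$ be a normalized positive ground state of \eqref{schr} with $u'/u$ Lipschitz, as in Corollary~\ref{wiener}(a),(b). Consider the white Gaussian channel $dB_t=A_t\,dt+d\xi_t$ with feedback, where $\xi$ is a standard Wiener process and $B_0=0$. At power $P$ its capacity is $P/2$ \cite{kzz}.

Let both ends share an initial value $Y_0$, independent of the source and the noise, such that $-Y_0$ has density $u^2$. Use the loop
\[
A_t=-2\sigma\,\frac{u'}{u}(X_t-Y_t),\qquad Y_t=Y_0+\sigma B_t .
\]
The error is a diffusion with generator $\sigma^2\partial_z^2+2\sigma^2(u'/u)\partial_z$, for which $u^2$ is invariant. The distortion is therefore $D=\int\rho u^2$, and the power is $4\sigma^2\int(u')^2=2R^{na}(D)$. Thus capacity equals $R^{na}(D)$, and matching needs only a memoryless nonlinearity in a feedback loop.

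\section{Conclusions}

For random walks on locally compact second countable abelian groups, and for L\'evy processes in $\R^k$, the nonanticipative RDF under a difference distortion satisfying \eqref{A} reduces to a convex minimization over a single error law. In discrete time, a minimizer of finite rate at an active constraint determines a unit-memory channel and a cost to which the source is matched without coding or feedback. As in \cite{ksc}, the channel is built from the source, and we do not determine the best zero-delay performance over an arbitrary prescribed channel. Lemma~\ref{burke} relies on the fact that increments and errors commute, so noncommutative groups and general autoregressive sources are not covered.

\end{document}
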